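# Variable selection without mixing: Gibbs sampling of logistic-normal mixtures under Gaussian covariates and monotone treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zhang, Narisetty, He and Shen (2025) select prognostic and predictive variables by running a Gibbs sampler on a logistic-normal mixture with spike and slab priors. Their theory concerns the exact posterior of a correctly specified model. We prove selection consistency for the output of the sampler itself, without assuming that the mixture model is true. Treatment is randomized, and the prognostic and predictive candidates are two independent Gaussian vectors, each possibly strongly correlated. The prognostic effect is linear, the noise is sub-Gaussian, and the treatment effect is bounded and stochastically monotone in each predictive variable. This covers subgroups defined by one-sided threshold rules. The prior is truncated to a bounded set and has a large polynomial penalty on model size. Under sparsity, signal and surface area conditions, the sampler spends all but a vanishing fraction of polynomially many sweeps at exactly the true model. It may start from the prior or from any law of polynomial relative entropy. The degree of the polynomial does not depend on the number of active variables, and no mixing bound is used. The independence assumption cannot be dropped: when the two candidate sets coincide, some initial laws trap the sampler at a wrong model for exponentially many sweeps. Fitting the prognostic part to control patients alone restores the guarantee for jointly Gaussian covariates with any dependence between the two sets.

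**Keywords and phrases:** Bayesian variable selection, Gibbs sampler, misspecification, mixture models, predictive variable, subgroup analysis.

## 1. Introduction

A main task of subgroup analysis is to separate predictive variables, which modify the effect of a treatment, from prognostic variables, which affect the response in both arms. Shen and He [18] model the two roles by a normal mixture whose latent class follows a logistic regression. Zhang et al. [24] add spike and slab priors, propose a Gibbs sampler, and prove that the posterior concentrates on the true model in high dimensions.

Two gaps separate that theorem from the use of the method. The first is computational. Sampling is adopted in [24] to avoid nonconvex optimization, but a chain can be trapped by the same local modes as an optimizer, and the theorem says nothing about a run of feasible length. The second concerns the model. Clinical subgroups are usually defined by threshold rules, for which a logistic gate is wrong. This case is examined in [24] by simulation only, and performance is reported to decline under high collinearity.

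Existing theory closes neither gap. Polynomial-time guarantees for Bayesian variable selection have been developed mainly for linear regression [23, 1, 8, 9]. For mixtures, Mou et al. [13] analyze a specially designed chain for a symmetric two-component model, and Wang et al. [22] require a warm start. Candocia et al. [6] prove global convergence of population gradient EM for overparameterized mixtures of experts with well-separated covariate clusters. None of these three papers selects variables. Posterior asymptotics for gated mixtures [3], smoothed change planes [14] and misspecified variable selection [17] concern the exact posterior.

This paper makes three contributions. First, we prove that the systematic-scan sampler of [24], with a truncated and suitably tuned prior, recovers both sets of variables in polynomially many sweeps from an essentially arbitrary start. We assume independent Gaussian prognostic and predictive vectors, a linear prognostic effect and a monotone treatment effect, together with the quantitative conditions of Section 3.2. The data need not have two classes, a logistic gate or normal errors. Second, we show that the conclusion fails when the two vectors coincide, even under a correct model. Third, we repair this failure by a two-stage use of the same sampler. To our knowledge, these are the first polynomial-time selection guarantees for a Markov chain on a high-dimensional latent class model.

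The proof shows that every state at which the chain can linger has the true support. The principle that a chain quickly becomes locally stationary, and that this may suffice for inference, is due to Liu et al. [12]; see also [2, 16]. Their inference results give weak recovery in spiked matrix and block models. We need exact recovery, on a continuous space of varying dimension, for a likelihood that is singular when the two classes merge. The use of Gaussian covariates to neutralize a wrong link goes back to Brillinger [5] and Li and Duan [10]. Our final step adapts the forward-backward comparisons of [25, 23].

The results have limitations. Unlike [24], we assume random Gaussian covariates and do not study estimation. The degree of our polynomial is large, so the theorem does not prescribe a practical run length.

Section 2 describes the method and Section 3 states the main theorem. Section 4 treats particular settings, including overlapping covariates. Section 5 is a discussion, and Appendix A contains the proofs.

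## 2. Methodology

### 2.1. The working mixture model

We observe $n$ independent copies of $(y,z,x,t)$, where $z\in\mathbb R^{p_1}$ and $x\in\mathbb R^{p_2}$ are the prognostic and predictive candidates and $t\in\{0,1\}$ is the treatment. Put $p=p_1+p_2$, $N=n\vee p$ and $L=\log N$. With $\pi(s)=e^s/(1+e^s)$, the working model is

$$y\mid\delta,z,x,t\sim \mathcal N\big(\beta_0+z^T\beta+t\{\delta\alpha_1+(1-\delta)\alpha_2\},\sigma^2\big),\qquad P(\delta=1\mid z,x,t)=\pi(\gamma_0+x^T\gamma).$$

A model $I=(I^\beta,I^\gamma)$ lists the active slopes, and $\beta,\gamma$ vanish off $I$. Intercepts are always included. We write $\theta=(I,\beta,\gamma,\beta_0,\gamma_0,\alpha_1,\alpha_2,\sigma)$ and call the last five entries the scalars.

### 2.2. Priors and joint posterior

The priors are those of [24]. Slopes are active independently with probability $q$. Active slopes and intercepts have law $\mathcal N(0,\tau_1^2)$ in the gate and $\mathcal N(0,\sigma^2\tau_1^2)$ in the linear part. Each inactive coordinate carries a spike variable, with $\tau_0$ in place of $\tau_1$, which does not enter the likelihood. Finally, $\alpha_l\sim\mathcal N(0,\sigma^2\sigma_\alpha^2)$ and $\sigma^2$ is inverse gamma, with fixed hyperparameters.

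The theory in [24] is confined to a bounded neighborhood of the true parameter. We instead truncate the prior to a set that does not involve the truth. Let $Q$ be the sample second moment matrix of $z$ or $x$, and $\|v\|_Q^2=v^TQv$. For constants $M\ge2$ and $A$, let $\Omega$ be the set on which

$$|I|\le m:=\frac{n}{\sqrt A\,L},\qquad \|\beta\|_Q,\|\gamma\|_Q,|\beta_0|,|\gamma_0|\le M,\qquad |\alpha_l|\le5M,\qquad M^{-1}\le\sigma\le10M .$$

Let $\xi$ collect the labels $\delta_i$, the Pólya-Gamma variables $\omega_i$ of [15], and the spike variables. We write $\Pi$ for the joint posterior of $(\theta,\xi)$ under the truncated prior.

### 2.3. Gibbs sampling algorithm

One sweep draws the following in turn from their full conditionals under $\Pi$:

1. $\gamma_0$ together with the active part of $\gamma$, and then the gate's spike variables;
2. each indicator $I^\gamma_j$;
3. the $\omega_i$, and then the $\delta_i$;
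4. $\beta_0$ together with the active part of $\beta$, and then the linear part's spike variables;
5. $(\alpha_1,\alpha_2)$;
6. each indicator $I^\beta_j$;
7. $\sigma$.

When an indicator flips, the spike variable becomes the coefficient, or conversely. Apart from the truncation, this is the sampler of [24]. A sweep has $p+8$ updates. We write $\mu_s$ for the law of the chain after $s$ sweeps, given the data.

## 3. Theoretical results

### 3.1. Marginal posterior and approximate invariance

Define

$$\Delta=\alpha_1-\alpha_2,\quad r=y-\beta_0-z^T\beta,\quad \eta=\gamma_0+x^T\gamma,\quad \Lambda=\frac{t\Delta}{\sigma^2}\Big(r-\frac{\alpha_1+\alpha_2}2\Big),\quad w=\pi(\eta+\Lambda).$$

Up to a constant, one observation has log-likelihood

$$\ell_\theta=-\log\sigma-\frac{(r-t\alpha_2)^2}{2\sigma^2}+\log\frac{1+e^{\eta+\Lambda}}{1+e^\eta},$$

and $l_n(\theta)$ denotes its sum over the sample. Its slope scores are $\nabla_\beta\ell_\theta=\psi^\beta_\theta z$ and $\nabla_\gamma\ell_\theta=\Delta\psi^\gamma_\theta x$, where

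$$\psi^\beta_\theta=(r-t\alpha_2-t\Delta w)/\sigma^2,\qquad \psi^\gamma_\theta=\{w-\pi(\eta)\}/\Delta .$$

The second function extends smoothly to $\Delta=0$. We write $f(\theta)$ for the marginal posterior density with respect to Lebesgue measure on each model.

If $\mu$ has density $F$ with respect to $\Pi$, a Gibbs update replaces $F$ by $E_\Pi[F\mid\mathcal G]$, where $\mathcal G$ is generated by the variables held fixed. The *defect* of $\mu$ is

$$\operatorname{def}(\mu)=\max_{\mathcal G}\big\|F-E_\Pi[F\mid\mathcal G]\big\|_{L^1(\Pi)},$$

the maximum being over the updates of a sweep. A law confined to one mode can have a tiny defect.

### 3.2. Main results

Notation: $K\ge2$ is fixed. Constants $c,C>0$ depend only on $K$, $M$ and the fixed hyperparameters, and never on $A$. Statements are for large $n$. We write $P$ for expectation over one observation, $P_n$ for the sample mean, and $\|v\|_\Sigma^2=v^T\Sigma v$, where $\Sigma$ is the covariance $\Sigma_z$ of $z$ or $\Sigma_x$ of $x$. The true model is $I_0=(S_\beta,S_\gamma)$.

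**Condition 1.** $|S_\beta|+|S_\gamma|\le k$, where $k\ge1$ and $k^2L^4\le n$.

**Condition 2.** $(z,x)$ is centered Gaussian. Both $\Sigma_z$ and $\Sigma_x$ have diagonal entries at most $K$ and eigenvalues at least $1/K$. The treatment probability $\bar t=P(t=1)$ lies in $[1/K,1-1/K]$.

**Condition 3.** The response is $y=z^T\beta^*+tU+\epsilon$, where $t$, $\epsilon$ and $(z,x,U)$ are independent, and:

- $\beta^*$ has support $S_\beta$ and $\|\beta^*\|_\Sigma\le K$;
- $|E\epsilon|\le M$, $\operatorname{Var}\epsilon\ge1/K$, and $\epsilon$ has sub-Gaussian norm at most $K$;
- $|U|\le M$, and $P(U>a\mid z,x)=G_a(x)$ depends only on $(x_j)_{j\in S_\gamma}$;
- for each $j\in S_\gamma$ there is a sign $\varsigma_j$ such that $\varsigma_jG_a$ is nondecreasing in $x_j$ for all $a$.

Condition 2 puts no bound on the largest eigenvalue, so any fixed equicorrelation in $[0,1)$ is allowed. In Condition 3, $U$ is the individual treatment effect. Each predictive variable must act in one direction, which need not be known.

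Let $\nu$ be the vector measure $\phi(x)\nabla G_a(dx)\,da$ on $[-M,M]\times\mathbb R^{p_2}$, where $\phi$ is the density of $x$ and the gradient is distributional. Each $\varsigma_j\nu_j$ is a nonnegative measure, and it is finite by Gaussian integration by parts. Define

$$\iota_j=\inf_{\|v\|_\Sigma\le3M}\int e^{-|v^Tx|}\,d|\nu_j|,\qquad \Gamma=\text{total variation of }\nu\text{ in the norm }\|\cdot\|_\Sigma .$$

Thus $\iota_j$ is a discounted average derivative of the treatment effect in $x_j$. For a rule-based subgroup, $\Gamma$ is the difference in effects times the Gaussian surface area of the boundary.

Two lemmas carry the idea of the proof.

**Lemma 3.1.** *Assume Conditions 2 and 3, with $z$ independent of $x$. Let $\|\beta\|_\Sigma,\|\gamma\|_\Sigma\le2M$, and let the scalars be as in $\Omega$. Then*

$$P(\psi^\beta_\theta z)=H\,\Sigma_z(\beta^*-\beta),\qquad P(\psi^\gamma_\theta x)=\Sigma_x(B_0+\kappa_0\gamma),$$

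*where $|H|,|\kappa_0|\le C$ and $B_0=\int W\,d\nu$ for a function $0<W\le C$. The vector $B_0$ vanishes off $S_\gamma$, and $\varsigma_jB_{0j}\ge c\iota_j$ on $S_\gamma$. Moreover, $H\ge c$ whenever $\sigma>9M$ or $P\partial_\sigma\ell_\theta\le c$.*

**Lemma 3.2.** *For every initial law $\mu_0$ and every $T\ge1$,*

$$\frac1T\sum_{s<T}\operatorname{def}(\mu_s)\le4\sqrt{N\,\mathrm{KL}(\mu_0\|\Pi)/T}.$$

By Lemma 3.1, if all $\iota_j$ with $j\in S_\gamma$ are positive, every population stationary point with $\Delta\ne0$ has the true support, however poorly it fits. By Lemma 3.2, the chain soon has a small defect. The theorem connects these facts under two more conditions.

Call the effect *aligned* if every $G_a$ is a nondecreasing function of one common linear form in $x$, or if $\varsigma_i\varsigma_j(\Sigma_x)_{ij}\ge0$ for all $i,j\in S_\gamma$.

**Condition 4.** $\|\iota\|_2\ge1/K$, $\Gamma\le K\sqrt L$, and

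$$\min_{j\in S_\beta}|\beta^*_j|\ge A\sqrt{L/n},\qquad \min_{j\in S_\gamma}\iota_j\ge\begin{cases}A(L/n)^{1/2}&\text{if the effect is aligned},\\ A(L/n)^{1/4}&\text{otherwise.}\end{cases}$$

**Condition 5.** $q\le1/(2p)$, $\tau_1\ge1$, $\tau_1(1-q)/q=N^A$ and $N^{-2}\le\tau_0\le1$.

**Theorem 3.3.** *There are constants $A_0$ and $C$ with the following property. Fix $A\ge A_0$, assume Conditions 1–5, and let $z$ be independent of $x$. With probability tending to one, simultaneously for all initial laws $\mu_0$ and all $T\ge1$,*

$$\frac1T\sum_{s<T}\mu_s(I\ne I_0)\le\frac1N+N^{CA}\sqrt{\frac{\mathrm{KL}(\mu_0\|\Pi)}{T}} .$$

**Corollary 3.4.** *On the event of Theorem 3.3:*

*(a) $\Pi(I=I_0)\ge1-1/N$.*

*(b) If $\mathrm{KL}(\mu_0\|\Pi)\le N^3$ and $T\ge N^{2CA+5}$, then the median probability model computed from $T$ sweeps equals $I_0$ with probability at least $1-4/N$.*

*(c) Let $\xi$ be initialized from its conditional law given $\theta$. The entropy bound in (b) holds if $\theta$ is drawn from the truncated prior. It also holds if $\theta$ is uniform on any subset of $\Omega$ that lies in one model and has volume at least $e^{-N^2}$.*

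Part (a) is strong selection consistency without a correct model. Part (c) allows the start to be chosen adversarially after seeing the data, up to a minute perturbation. The exponent in (b) does not involve $k$, whereas an exhaustive search visits $\binom pk$ models.

## 4. Particular settings

### 4.1. Structured logistic-normal mixture settings

Suppose the working model is true, with effects in $[-M,M]$ whose difference is $\Delta^*>0$, and with $|\gamma_0^*|+\|\gamma^*\|_\Sigma\le C$. The effect is aligned. The $x$-marginal of $\nu$ is $\Delta^*\gamma^*\pi'(\gamma_0^*+x^T\gamma^*)\phi(x)\,dx$. Hence $\Gamma\le C$, and $\iota_j\ge c\Delta^*|\gamma_j^*|$ by Jensen's inequality.

If $\Delta^*$ and $\|\gamma^*\|_2$ are bounded below, Condition 4 therefore asks that every nonzero slope exceed a constant times $\sqrt{L/n}$. For $p\ge n$, this order is necessary already in linear regression [21]. The corresponding condition in [24] has an extra factor $\sqrt{|I_0|}$.

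### 4.2. Traditional subgroup settings

Let $U=\alpha_2^*+\Delta^*1\{x\in R\}$ with fixed effects and $\Delta^*\ne0$. Here $R$ is a fixed rule built by "and" and "or" from one-sided thresholds, with each variable used in one direction and none redundant. Keep the covariance of these variables fixed.

Then $\nu_j$ is a nonzero measure on the faces of $R$ normal to coordinate $j$. Given $x_{S_\gamma}$ in a bounded set, the conditional mean of $|v^Tx|$ is bounded uniformly in $p$ and in $\|v\|_\Sigma\le3M$. So each $\iota_j$ is bounded below and $\Gamma$ is constant. For a suitable $K$, the predictive part of Condition 4 holds for all large $n$.

This includes the rule $\{x_1\ge-1,\ x_3<1,\ x_5<0.5\}$ with equicorrelated covariates from Appendix E of [24]. With $z$ independent of $x$ and our tuning, collinearity thus presents no asymptotic obstacle in that example.

### 4.3. Overlapping prognostic and predictive candidates

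Applications often take $z=x$. A linear term can then absorb part of the effect modification, and the gate can fit what remains with the wrong sign.

**Theorem 4.1.** *Let $z=x$ be standard Gaussian and $\bar t=1/2$. Let $y=t\Delta^*\delta+\epsilon$, with $\epsilon\sim\mathcal N(0,1)$ and $P(\delta=1\mid x)=\pi(x_1)$. Take $M$ sufficiently large, then $\Delta^*>0$ sufficiently small, and then $A$ sufficiently large. Assume Conditions 1 and 5.*

*There are $c,C>0$ such that, with probability tending to one, some initial law with $\mathrm{KL}(\mu_0\|\Pi)\le Cn$ has the following property. With probability at least $1-e^{-cn}$, the chain satisfies $\beta_1\ne0$ and $\Delta\gamma_1<0$ throughout its first $e^{cn}$ sweeps.*

For a suitable $K$, this example meets every assumption of Theorem 3.3 except independence. Yet the sampler declares $x_1$ prognostic and reverses the direction in which it modifies the effect.

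The remedy is to stop treated patients from informing $\beta$, in the spirit of modular inference [11]. Split the sample into halves.

1. On the controls of the first half, run the sampler for the linear part alone. Take the median probability model and refit it by least squares with an intercept, obtaining slopes $\hat\beta$.
2. On the second half, run the sampler with response $y-z^T\hat\beta$ and no prognostic candidates. Take the median probability model.

Each stage starts from its prior and uses its own sample to define $\Omega$, with $N$ and $L$ unchanged.

**Theorem 4.2.** *There are constants $A_0$ and $C$ such that, for fixed $A\ge A_0$ and under Conditions 1–5, the two stages with $\lceil N^{CA}\rceil$ sweeps each return $S_\beta$ and $S_\gamma$ with probability tending to one. The dependence between $z$ and $x$ is unrestricted, and $z=x$ is allowed.*

## 5. Discussion

Under our conditions, variable selection requires neither a correct mixture model nor convergence of the chain. The same need not hold for other summaries. Different modes can share a support while giving different treatment effects, and we make no claim about credible intervals from such a run.

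Several questions remain. We do not know whether the exponent $1/4$ is necessary for effects that are not aligned. Theorem 4.1 uses a specially chosen start and does not determine how often a start from the prior is trapped. Discrete covariates would need a substitute for Lemma 3.1.

## Appendix A: Proof of main results

Appendices A.1–A.5 prove the results stated above, and Appendices A.6–A.9 prove four technical lemmas.

We treat the slope blocks $\beta$ and $\gamma$ together. For either block, $u$ is its coefficient vector, $X$ its covariate vector, $J$ its active set and $S$ its true set. For $J_0\subset S$ and $j\notin J_0$, put

$$d(j,J_0)=e_j-\Sigma_{J_0J_0}^{-1}\Sigma_{J_0j},\qquad d_j=\begin{cases}\Sigma_{SS}^{-1}e_j,&j\in S,\\ d(j,S),&j\notin S,\end{cases}$$

padding with zeros. All these vectors have $\Sigma$-norm at most $\sqrt K$.

For use in Theorem 4.2, we prove Theorem 3.3 with an additional term $x^T\zeta$ in $y$. Here $\zeta$ is deterministic and, in the $\gamma$ block,

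$$\|\zeta\|_\Sigma\le C\sqrt{kL/n},\qquad \max_j|d_j^T\Sigma_x\zeta|\le C\sqrt{L/n}.\tag{1}$$

This adds $\kappa_1\Sigma_x\zeta$, with $|\kappa_1|\le C$, to the second formula of Lemma 3.1.

### A.1. Proof of Lemma 3.1

Gaussian integration by parts in $z$ gives the first formula, with

$$H=P\partial_r\psi^\beta_\theta=\sigma^{-2}-\Delta^2\sigma^{-4}P\{tw(1-w)\}.$$

If $\sigma>9M$, then $\Delta^2/(4\sigma^2)\le25/81$, so $H\ge c$. In general,

$$\partial_\sigma\ell_\theta=-\sigma^{-1}+\sigma^{-3}\{(r-t\alpha_2-t\Delta w)^2+t\Delta^2w(1-w)\}.$$

Keeping only the controls in the first square gives

$$P\partial_\sigma\ell_\theta\ge-\sigma H+(1-\bar t)\sigma^{-3}\operatorname{Var}\epsilon,$$

which proves the last assertion.

Let $\Psi(x,a)$ be the average of $\psi^\gamma_\theta$ over $(z,t,\epsilon)$ with $U$ set equal to $a$. Then

$$E[\psi^\gamma_\theta\mid x]=\Psi(x,-M)+\int_{-M}^MW(a,x)G_a(x)\,da,\qquad W=\partial_a\Psi .$$

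Integration by parts in $x$ yields

$$P(\psi^\gamma_\theta x)=\Sigma_x\Big\{E(\nabla_x\Psi)(x,U)+\int W\,d\nu\Big\}.$$

The function $\Psi$ depends on $x$ only through $x^T\gamma$ and $x^T\zeta$. Since $|\partial_\eta\psi^\gamma_\theta|\le C(1+|r|)$ and $|\partial_r\psi^\gamma_\theta|\le C$, the first term in braces is $\kappa_0\gamma+\kappa_1\zeta$ with bounded coefficients.

Finally, $W(a,x)=\bar t\sigma^{-2}E\,\pi'(v^Tx+Y_a)$. Here $v=\gamma+\Delta\zeta/\sigma^2$ has $\|v\|_\Sigma\le3M$, and $Y_a$ is a function of $(z,\epsilon)$ with $E|Y_a|\le C$. The bound $\pi'(s)\ge e^{-|s|}/4$ and Jensen's inequality give $ce^{-|v^Tx|}\le W\le C$. Hence $\varsigma_jB_{0j}\ge c\iota_j$. □

### A.2. Proof of Lemma 3.2

Let $F_0,F_1,\dots$ be the successive densities within a sweep. Each is a conditional expectation of its predecessor. So update $i$ lowers the relative entropy by $\int F_{i-1}\log(F_{i-1}/F_i)\,d\Pi$, which is at least $\frac12\|F_{i-1}-F_i\|_1^2$ by Pinsker's inequality.

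A sweep has at most $2N$ updates. If its total entropy drop is $h$, then $\|F_0-F_i\|_1\le2\sqrt{Nh}$ for every $i$. Since $F_i$ is measurable for the $\sigma$-field of update $i$, the defect at the start of the sweep is at most $4\sqrt{Nh}$. The drops sum to at most $\mathrm{KL}(\mu_0\|\Pi)$, and the Cauchy–Schwarz inequality finishes the proof. □

### A.3. Proof of Theorem 3.3 and Corollary 3.4

We first state the technical lemmas, in which $A$ is assumed large.

Write $\mathbb G=P_n-P$. For each block, $\psi_\theta$ denotes either its score factor ($\psi^\beta_\theta$ or $\psi^\gamma_\theta$) or its linear predictor $X^Tu$. A *$C_0$-anchor* is a parameter $\theta^\circ$ with scalars as in $\Omega$ and

$$\beta^\circ=b_0\beta^*,\qquad\gamma^\circ=\int W\,d\nu,\qquad |b_0|,\ \sup|W|,\ \|\gamma^\circ\|_\Sigma\le C_0 .$$

**Lemma A.1.** *Fix $C_0$. With probability tending to one, the following hold for both blocks.*

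*(i) All $|y_i|$ and $\|X_i\|_2$ are at most $N$, and $P_ny^2\le C$. If $v$ has at most $2m$ nonzero entries, then $\frac12\|v\|_\Sigma\le\|v\|_Q\le2\|v\|_\Sigma$. If $v$ has at most one nonzero entry off $S$, then $P_n(X^Tv)^4\le C\|v\|_\Sigma^4$.*

*(ii) Let $\theta\in\Omega$ and $|I|\le s\le2m$, and let $v$ have at most $s$ nonzero entries. Then*

$$|\mathbb G(\psi_\theta X^Tv)|\le C\|v\|_\Sigma\sqrt{sL/n}.$$

*Also, $|\mathbb G\ell_\theta|$, $|\mathbb G\partial_{\alpha_l}\ell_\theta|$ and $|\mathbb G\partial_\sigma\ell_\theta|$ are at most $CA^{-1/4}$.*

*(iii) If $\theta\in\Omega$, $|I|\le C_0k$ and $\theta^\circ$ is a $C_0$-anchor, then*

$$\max_j|\mathbb G(\psi_\theta X^Td_j)|\le C\sqrt{L/n}\,\big\{1+\sqrt k\,\|\psi_\theta-\psi_{\theta^\circ}\|_{L^4(P)}\big\}.$$

*Only the constant in (iii) depends on $C_0$.*

We work on this event. On $\Omega$ we then have $\|u\|_2\le C$, $P_nr^2\le C$ and, by Condition 5,

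$$\log f(\theta)=\text{const}+l_n(\theta)-|I|\big(AL+\tfrac12\log2\pi\big)-|I^\beta|\log\sigma+O(1).\tag{2}$$

A *slide* is a map $\theta\mapsto\theta_1$ that preserves the model and changes one of $\beta$, $\gamma$, $(\alpha_1,\alpha_2)$, $\sigma$. It multiplies that block by a number in $[1/2,2]$ and adds a vector, both depending only on the model. Put $\theta_s=(1-s)\theta+s\theta_1$. The *gain* $\mathcal R_s$ is $\log\{f(\theta_s)/f(\theta)\}$ plus the log-Jacobian of $\theta\mapsto\theta_s$.

Below, $\mu$ is any law with a density with respect to $\Pi$, and "err" is a quantity at most $N^{CA}\operatorname{def}(\mu)$. Put $h_0=N^{-8}$.

**Lemma A.2.** *(a) Suppose a slide maps $E\subset\Omega$ onto $E'\subset\Omega$, with $\mathcal R_1\ge R$ and $\min_{0\le s\le1}\mathcal R_s\ge-CAL$ on $E$. Then $\mu(E)\le e^{-R}\mu(E')+\mathrm{err}$.*

*(b) Suppose coordinate $j$ is inactive on $E\subset\Omega$. Let $E^+$ be obtained by activating it with any value in $(0,h_0)$, and suppose $E^+\subset\Omega$. Then*

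$$\mu(E)\le CN^{A+8}\mu(E^+)+\mathrm{err},\qquad\mu(E^+)\le CN^{-A}\mu(E)+\mathrm{err}.$$

Suppose $|\Delta|\ge\sqrt{L/n}$. Put $n_*=n$ for the $\beta$ block and $n_*=n|\Delta|$ for the $\gamma$ block. Let $\rho=\sqrt{L/n_*}$, so that $c\sqrt{L/n}\le\rho\le(L/n)^{1/4}$. Define

$$\lambda=\frac{u^T\nabla_ul_n+|J|}{n_*\|u\|_Q^2}\ \text{ if }\|u\|_Q\ge M/2,\qquad\lambda=0\ \text{ otherwise},\qquad g=\frac{\nabla_ul_n}{n_*}-\lambda Qu .$$

The gradient includes inactive coordinates, and $\lambda$ acts as a multiplier for the truncation. Call $\theta$ *$C_1$-stable* if (S1)–(S3) hold for both blocks and (S4) holds.

- **(S1)** $|u_j|\ge\sqrt A\rho/C_1$ for all $j\in J$.
- **(S2)** Let $d=e_j$, or let $d=d(j,J\cap S)$ with $j\in J\triangle S$. Then $|d^Tg|\le C_1\rho$ if $j\in J$, and $|d^Tg|\le C_1\sqrt A\rho$ if $j\notin J$.
- **(S3)** $-C_1\rho\le\lambda\le C_1$.
- **(S4)** For either sign, $\pm\partial_{\alpha_l}l_n\le C_1\sqrt{nL}$ if $\pm\alpha_l\le4M$. Also, $\partial_\sigma l_n\le n/\sqrt A$ if $\sigma\le9M$.

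Property (S4) makes sense for every $\Delta$. Let $\Omega'$ be the part of $\Omega$ on which $\|u\|_Q\le(1-N^{-4})M$ for both blocks.

**Lemma A.3.** *We have $\mu(\Omega\setminus\Omega')\le CN^{-2}+\mathrm{err}$. For each $D$ there is $C_1=C_1(D)$, not depending on $A$, such that for large $A$ each of the following sets has $\mu$-mass at most $N^{-D}+\mathrm{err}$:*

- *the set on which (S4) fails;*
- *the set of $\theta\in\Omega'$ with $|\Delta|\ge\sqrt{L/n}$ that are not $C_1$-stable.*

**Lemma A.4.** *Fix $C_1$, and take $C_0$ and then $A$ sufficiently large.*

*(a) If $\theta\in\Omega$ satisfies (S4) and $|\Delta|\le c$, then $|\alpha_1|,|\alpha_2|\le4M$ and*

$$|\operatorname{Cov}(\pi(\eta),U)|\le C|\Delta|+CA^{-1/4}.$$

*(b) Every $C_1$-stable $\theta\in\Omega$ with $|\Delta|\ge\sqrt{L/n}$ has $I=I_0$.*

We now prove the theorem. Let $E_1=\Omega'\cap\{I\ne I_0,\ |\Delta|\ge\sqrt{L/n}\}$. By Lemmas A.3 and A.4(b), for any fixed $D$ and large $A$,

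$$\mu(E_1)\le N^{-D}+\mathrm{err}.$$

It remains to treat nearly merged classes. Let $E_2$ be the subset of $\Omega'\cap\{I\ne I_0,\ |\Delta|<\sqrt{L/n}\}$ on which (S4) holds with constant $C_1(2)$. By Lemma A.4(a), on $E_2$ we have $|\alpha_1|\le4M$, and hence $|\partial_{\alpha_1}l_n|\le C_1(2)\sqrt{nL}$. Also $|\partial^2_{\alpha_1}l_n|\le Cn$.

The slide that adds $2\sqrt{L/n}$ to $\alpha_1$ therefore maps $E_2$ into $E_1$, with all gains at least $-C_2L$. The constant $C_2$ depends on neither $D$ nor $A$. Taking $D=C_2+2$, Lemma A.2(a) gives $\mu(E_2)\le N^{-2}+\mathrm{err}$.

Adding the masses of $\Omega\setminus\Omega'$ and of the set on which (S4) fails, we obtain

$$\mu(I\ne I_0)\le N^{-1}+N^{CA}\operatorname{def}(\mu).$$

Lemma 3.2 completes the proof of Theorem 3.3.

Part (a) of the corollary is the case $\mu_0=\Pi$. In (b), the expected fraction of iterates with $I\ne I_0$ is at most $2/N$, and Markov's inequality applies. For (c), $|l_n|\le Cn$ on $\Omega$, so the prior has relative entropy at most $Cn$. Also $\log f\ge-Cn-CAL(m+2)\ge-N^2$ on $\Omega$, so the uniform law has relative entropy at most $2N^2$. □

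### A.4. Proof of Theorem 4.1

Let $\mathcal K(\theta)$ be the Kullback–Leibler divergence from the true law of one observation to the working law at $\theta$. We consider parameters with $\|\beta\|_2,\|\gamma\|_2\le2M$ and scalars as in $\Omega$. Terms $o(1)$ refer to $\Delta^*\to0$ and are uniform in $p$. Put

$$s_0=E[x_1\pi(x_1)]>0,\qquad R_0=t\{\pi(x_1)-\tfrac12\},\qquad R=R_0-s_0x_1/2,\qquad v_0=ER^2>0 .$$

Then $R$ is orthogonal to $1$, $t$ and $x_1$, and $ER_0^2\ge v_0$.

*A fit with the wrong sign.* Let $g_a=\pi(a(x_1-a))$. On $x_1\le a$, the function $g_a$ is within a factor two of $e^{ax_1-a^2}$. It follows that $E[g_ax_1]/Eg_a\to\infty$ as $a\to\infty$. Fix $a$ so large that

$$E[Rtg_a]\le\tfrac14\{Eg_a-s_0E[g_ax_1]\}<0 .$$

Fix $b>0$ with $v_1:=E(R+btg_a)^2<v_0$, and take $M>a^2+2a+2$. Define $\theta^\dagger$ by

$$\sigma=1,\quad\beta_0=0,\quad\beta=\tfrac12\Delta^*s_0e_1,\quad\alpha_2=\tfrac12\Delta^*,\quad\Delta=-b\Delta^*,\quad\gamma_0=-a^2,\quad\gamma=ae_1 .$$

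The true and fitted conditional laws are mixtures of unit-variance normals with means of order $\Delta^*(1+|x_1|)$. Their overall means differ by $\Delta^*(R+btg_a)$. Taylor expansion in $\Delta^*$ gives $\mathcal K(\theta^\dagger)=\Delta^{*2}\{v_1/2+o(1)\}$.

*A barrier.* If $\Delta\gamma_1=0$, then $E_\theta[y\mid x_1,t]$ is linear in $(1,t,x_1)$, so $E_\theta[Ry]=0$. If $\beta_1=0$ and $\Delta\gamma_1\le0$, this conditional mean is nonincreasing in $x_1$, so $E_\theta[R_0y]\le0$.

Let $\tilde R$ be $R$ in the first case and $R_0$ in the second, and put $Y=\Delta^*\tilde Ry$. The variational bound for relative entropy gives

$$\mathcal K(\theta)\ge EY-E_\theta(e^Y-1)\ge\Delta^{*2}\big\{E\tilde R^2-\tfrac12E_\theta[\tilde R^2y^2]-C\Delta^*\big\}.$$

If $\mathcal K(\theta)\le\Delta^{*2}v_0$, Pinsker's inequality and bounded fourth moments of $\tilde Ry$ give $E_\theta[\tilde R^2y^2]=E\tilde R^2+o(1)$. In both cases, therefore, $\mathcal K(\theta)\ge\Delta^{*2}\{v_0/2-o(1)\}$.

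Fix a small $\Delta^*$, on which constants may now depend. With $\mathcal K_0=\Delta^{*2}(v_0+v_1)/4$, define

$$\mathcal T=\{\theta\in\Omega:\Delta\gamma_1<0,\ \mathcal K<\mathcal K_0\},\qquad\mathcal B=\{\theta\in\Omega:\mathcal K\ge\mathcal K_0\}.$$

Then $\beta_1\ne0$ on $\mathcal T$. Since $\mathcal K$ is Lipschitz in $(\gamma_1,\alpha_1)$ uniformly in $p$, there is $c_1>0$ such that $\mathcal B$ contains every state with $|\gamma_1|\le c_1$ or $|\Delta|\le c_1$.

A fixed ball around $\theta^\dagger$ in its model lies in $\mathcal T$ and has $\mathcal K\le\mathcal K_0-c_2$. Its prior mass is at least $N^{-CA}$. Parts (i) and (ii) of Lemma A.1 do not use independence of $z$ and $x$. For large $A$ they give

$$\Pi(\mathcal T)\ge e^{-Cn},\qquad\Pi(\mathcal B)/\Pi(\mathcal T)\le e^{-c_2n/2}.$$

*The exit time.* Consider one update at stationarity. To leave $\mathcal T$ without entering $\mathcal B$, it must reverse the sign of $\gamma_1$ in step 1 or of $\Delta$ in step 5. In these steps the full conditional is a Gaussian law restricted to a convex set. So $\gamma_1$, respectively $\Delta$, has a log-concave conditional density on an interval of bounded length.

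Such a density is monotone on a side of zero that does not contain its mode. That side has mass at most $C$ times the mass of $[-c_1,c_1]$. The values before and after the update are conditionally independent, so a sign change has probability at most $C\Pi(\mathcal B)$.

Take $\mu_0=\Pi(\cdot\mid\mathcal T)$, whose relative entropy is at most $Cn$. The law of the trajectory is at most $1/\Pi(\mathcal T)$ times the stationary one. The probability of an exit within $T$ sweeps is thus at most $CNTe^{-c_2n/2}$. □

### A.5. Proof of Theorem 4.2

The proof of Theorem 3.3 uses $N$ only as an upper bound for $n$ and $p$. It is unaffected if $n$ in Conditions 1 and 4 is changed by a bounded factor.

The first stage has at least $cn$ observations with probability tending to one. The proof applies to it with only the $\beta$ block. Here $H=\sigma^{-2}$, and all steps concerning $\Delta$ are omitted. So the stage returns $S_\beta$ with probability tending to one, and we may replace $\hat\beta$ by the least squares estimator $\tilde\beta$ on $S_\beta$.

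With probability tending to one, the centered Gram matrix on $S_\beta$ is within a factor two of its population version. Given such a design, $(\Sigma_z)_{S_\beta S_\beta}^{1/2}(\tilde\beta-\beta^*)$ is a centered sub-Gaussian vector with variance proxy $C/n$.

Condition on the first half and write $z^T(\beta^*-\tilde\beta)=x^T\zeta+\epsilon'$, where $\epsilon'$ is centered Gaussian and independent of $x$. By Condition 3, $\epsilon'$ is independent of $(x,U)$. Both $\|\zeta\|_\Sigma$ and the standard deviation of $\epsilon'$ are at most $\|\tilde\beta-\beta^*\|_\Sigma$. Also,

$$d_j^T\Sigma_x\zeta=\operatorname{Cov}\{x^Td_j,\ z^T(\beta^*-\tilde\beta)\}$$

is a fixed linear functional, of norm at most $\sqrt K$, of the sub-Gaussian vector above. A union bound gives (1) with probability tending to one.

The second-stage response is $x^T\zeta+tU+(\epsilon+\epsilon')$. Corollary 3.4, in the version allowing (1), applies with no $z$. □

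### A.6. Proof of Lemma A.1

*Parts (i) and (ii).* On bounded $\Sigma$-balls, $\psi_\theta$ is sub-Gaussian. The function $\ell_\theta$ and its derivatives in $\alpha_l$ and $\sigma$ are bounded by $C(1+r^2)$. Hence all functions in (ii), with $\|v\|_\Sigma=1$, have bounded sub-exponential norm.

The first sentence of (i) follows from sub-Gaussian tails and Chebyshev's inequality. Given it, all our functions are $N^C$-Lipschitz in the parameters, both on the sample and in $L^4(P)$. A net of mesh $N^{-C'}$ over all supports of size $s$ has at most $e^{CsL}$ points. Bernstein's inequality and a union bound give (ii) over $\Sigma$-balls of radius $2M$, since $sL/n\le2/\sqrt A$.

The same argument gives $|\mathbb G(X^Tv)^2|\le CA^{-1/4}\|v\|_\Sigma^2$. This proves the norm equivalence and shows that $\Omega$ lies in those balls. Finally, by Chevet's inequality and Gaussian concentration [20], the $\ell_4$ norm of $(X_i^Tv)_{i\le n}$ is at most $C(n^{1/4}+\sqrt k+\sqrt L)\|v\|_\Sigma$ for all $v$ in the last assertion of (i). Condition 1 completes the proof of (i).

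*Part (iii), increments.* Let $Y=(\psi_\theta-\psi_{\theta^\circ})X^Td_j$, which has bounded sub-exponential norm. Splitting at $|Y|=CL$ gives

$$P|Y|^i\le i!\,(CL)^{i-2}(PY^2+C/n),\qquad i\ge2 .$$

The moment form of Bernstein's inequality [4, Theorem 2.10], on a net of $e^{CkL}$ points, gives uniformly

$$|\mathbb GY|\le C\|Y\|_{L^2(P)}\sqrt{kL/n}+CkL^2/n .$$

Here $\|Y\|_{L^2(P)}\le C\|\psi_\theta-\psi_{\theta^\circ}\|_{L^4(P)}$, and $kL^2/n\le\sqrt{L/n}$.

*Part (iii), anchors.* It remains to bound $|\mathbb G(\psi_{\theta^\circ}X^Td_j)|$ by $C\sqrt{L/n}$, uniformly in $j$ and $\theta^\circ$. The point is that the anchors have Gaussian width at most $C(1+\Gamma)$, whatever $k$ is. This resembles the use of gradient complexity in [7].

The variances are bounded. By symmetrization in probability [19, Lemma 2.3.7], it suffices to bound the sums with independent random signs by $C\sqrt{nL}$.

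Put $R=1+|y|+|z^T\beta^*|$ and $a_i=R_i^2|X_i^Td_j|$. With probability tending to one, $P_nR^{16}\le C$ and $\max_jP_n(X^Td_j)^8\le C$. The second bound uses Gaussian concentration and $L^4\le n$. Thus $\sum_ia_i^4\le Cn$ for all $j$.

For two anchors, let $\vartheta,\vartheta'$ collect $b_0$ and the scalars, and let $\gamma^\circ,\gamma'$ be the gate slopes. Differentiation shows that their $\psi$'s differ by at most

$$CR^2\{\|\vartheta-\vartheta'\|_2+|x^T(\gamma^\circ-\gamma')|\}.$$

Condition on the data and fix $j$. Replace the signs by standard Gaussians $Z_i$, at the cost of a constant factor. By the Sudakov–Fernique inequality, the expected supremum is at most $C\sqrt n+CE\sup_{\gamma^\circ}\sum_iZ_ia_ix_i^T\gamma^\circ$.

Write $d\nu=\mathbf n\,d|\nu|$ with $\|\mathbf n\|_\Sigma=1$, so that $|\nu|$ has mass $\Gamma$. The last expectation is at most

$$C_0\int\Big\{\sum_ia_i^2(x_i^T\mathbf n)^2\Big\}^{1/2}d|\nu|\le C\sqrt n\,\Gamma\Big\{P_n\int(x^T\mathbf n)^4\,\frac{d|\nu|}\Gamma\Big\}^{1/4}.$$

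The last expression in braces does not depend on $j$. It has mean $3$ and variance at most $C/n$. So, with probability tending to one, the expected supremum is at most $C\sqrt{nL}$ for every $j$.

The supremum is a convex function of the signs. Its Lipschitz constant is at most $C\sqrt n$: use (i) for $\psi=x^T\gamma^\circ$, and $|\psi|\le CR$ otherwise. Concentration for convex Lipschitz functions [4, Theorem 6.10] and a union bound over $j$ finish the proof. □

### A.7. Proof of Lemma A.2

Let $F=d\mu/d\Pi$ and $\bar F(\theta)=E_\Pi[F\mid\theta]$. Given $\theta$, the labels, the Pólya-Gamma variables and the two groups of spike variables are independent. Their four updates thus compose to $E_\Pi[\cdot\mid\theta]$, and $\|F-\bar F\|_1\le4\operatorname{def}(\mu)$. For an update with $\sigma$-field $\mathcal G$, put

$$V(\theta)=E_\Pi\big[\,|\bar F-E_\Pi[F\mid\mathcal G]|\ \big|\ \theta\big],\qquad\text{so that}\quad\int Vf\le5\operatorname{def}(\mu).$$

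Suppose $\theta,\theta'\in\Omega$ differ only in the block of this update, and by at most $h_0$. We compare the conditional laws of $\xi$:

- the log odds $\eta_i+\Lambda_i$ of $\delta_i$ change by at most $CNh_0$;
- $\omega_i$ has density $\cosh(\eta_i/2)e^{-\eta_i^2\omega/2}$ with respect to a fixed law, and mean at most $1/4$, so it contributes divergence at most $CN^2h_0$;
- each spike variable contributes divergence at most $Ch_0$.

The total divergence is at most $CN^3h_0$, so the two laws have a common part of mass at least $1/2$. The function $E_\Pi[F\mid\mathcal G]$ takes the same value at $(\theta,\xi)$ and $(\theta',\xi)$. Integrating the triangle inequality against the common part gives

$$|\bar F(\theta)-\bar F(\theta')|\le2V(\theta)+2V(\theta').\tag{3}$$

For (a), the path $\theta_s$ stays in $\Omega$ by convexity. Cut it into at most $CN^8$ equal pieces and apply (3) to each. Multiply by $f(\theta)$ and integrate over $E$. Changes of variables give

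$$\int_EV(\theta_s)f(\theta)\,d\theta\le N^{CA}\int Vf,\qquad\int_E\bar F(\theta_1)f(\theta)\,d\theta\le e^{-R}\mu(E'),$$

which proves (a).

For (b), use the update of indicator $j$. Compare $\theta$, with its $j$th spike variable equal to $h$, and the state $\theta+he_j$ in which $j$ is active. These differ only in the indicator, and the conditional laws of the remaining auxiliary variables overlap as before. Hence

$$|\bar F(\theta)-\bar F(\theta+he_j)|\le2V(\theta;h)+2V(\theta+he_j),$$

where $V(\theta;h)$ also conditions on the spike value.

The spike density is at least $c$ on $(0,h_0)$, so $\int_0^{h_0}V(\theta;h)\,dh\le CV(\theta)$. By (2), $f(\theta+he_j)/f(\theta)$ lies between $cN^{-A}$ and $CN^{-A}$. Multiplying by $f(\theta)$ and integrating over $E\times(0,h_0)$ gives both inequalities. □

### A.8. Proof of Lemma A.3

*The boundary layer.* Take the states with $\|u\|_Q>(1-N^{-4})M$, and multiply $u$ by $(1-N^{-4})^i$ for $1\le i\le N^2$. These slides have disjoint images. Their gains are at least $-C$, because $|u^T\nabla_ul_n|\le Cn$ and $|J|\le n$. Summing Lemma A.2(a) over $i$ proves the first assertion.

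*The scalars.* The second derivatives of $l_n$ in $\alpha_l$ and $\sigma$ are bounded by $Cn$. If (S4) fails, take a step of length $\sqrt{L/n}$ in the offending direction. By (2), it gains at least $(C_1-C)L$ for $\alpha_l$, and at least $\sqrt{L/n}\,(n/\sqrt A-Cm)-CL$ for $\sigma$. Both exceed $(D+1)L$ for large $C_1$, and intermediate gains are at least $-CL$. Lemma A.2(a) gives the claim.

*An expansion for the slopes.* Let $\theta\in\Omega'$ with $|\Delta|\ge\sqrt{L/n}$. Let $d$ be a direction in (S2), and let $h=o(1)$. Move $u$ to $u'=a(u+hd)$. Here $a=1$ if $\|u\|_Q<M/2$. Otherwise $a$ is $\|u\|_Q/\|u+hd\|_Q$ rounded down to a multiple of $h_0/8$, so that

$$a-1=-h\,d^TQu/\|u\|_Q^2+O(h^2+h_0).$$

In both cases $u'$ obeys the norm constraint of $\Omega'$. Put $u_s=(1-s)u+su'$. We claim that, for all $v$,

$$|v^T\nabla_ul_n|\le Cn_*\|v\|_Q,\qquad\Big|\frac{d^2}{ds^2}l_n(u_s)\Big|\le Cn_*(h^2+h_0^2).\tag{4}$$

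For $\beta$, this follows from $|\psi^\beta_\theta|\le C(1+|r|)$ and $|\partial_r\psi^\beta_\theta|\le C$. For $\gamma$, we have $P_n\Lambda^2\le C\Delta^2$. The derivatives $\partial_\eta\ell_\theta=\pi(\eta+\Lambda)-\pi(\eta)$ and $\partial^2_\eta\ell_\theta=\pi'(\eta+\Lambda)-\pi'(\eta)$ are at most $|\Lambda|$ in absolute value. Considering $|\Lambda|\le1$ and $|\Lambda|>1$ separately also gives

$$(1+\eta^2)|\partial^2_\eta\ell_\theta|\le C(|\Lambda|+\Lambda^2).$$

Now $u'-u$ is a combination of $u_s$ and $d$ with coefficients $O(|h|+h_0)$. Use the last display for the $u_s$ part. For the $d$ part use $P_n\{|\Lambda|(x^Td)^2\}\le C|\Delta|$, which follows from Lemma A.1(i). This proves (4).

The log-Jacobian is $|J|\log\{1+s(a-1)\}$. With $n'=n_*+|J|$, Taylor expansion and (2) give, when $d$ is supported in $J$,

$$\mathcal R_s\ge sh\,n_*d^Tg-C(n'h^2+1).\tag{5}$$

We always round $h$ to a multiple of $h_0/8$. There are then at most $N^{18}$ choices of the block, $j$, the type of $d$, $h$ and $a$. Each set discarded below is partitioned according to these choices, and Lemma A.2 is applied to each part. All intermediate gains are at least $-CAL$.

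*Active directions.* For $j\in J$, take $h=\pm\sqrt{L/n'}$ in (5). For large $C'=C'(D)$, the states with $n_*|d^Tg|>C'\sqrt{n'L}$ have mass at most $N^{-D-1}+\mathrm{err}$. Discard them.

*Deletions.* Suppose that $j\in J$ and $|u_j|\le c'\sqrt{AL/n'}$. Take $d=e_j$ and choose $h$ with $u_j+h\in(0,h_0/4]$. By (5) and the preceding step, all gains exceed $-AL/2$ if $c'$ is small. After the slide, coordinate $j$ lies in $(0,h_0)$, and any value in $[0,h_0]$ keeps the state in $\Omega$. By Lemma A.2, these states have mass at most $CN^{18+A/2-A}+\mathrm{err}$. Discard them too.

On what remains, $\|u\|_2\le C$ implies $|J|\le Cn'/(AL)$. Hence $n'\le2n_*$, and over both blocks $|I|\le m-1$. This gives (S1), the case $j\in J$ of (S2), and, by (4), $|\lambda|\le C$.

*Additions.* Suppose that $j\notin J$ and $|d^Tg|>C_1\sqrt A\rho$. Activate $j$ with a value in $(0,h_0)$. Then apply the slide above, with $h=\pm\sqrt A\rho$ and with $a$ computed before activation. Activation changes $l_n$ along the path by at most one, and changes the Jacobian by a bounded factor. The path stays in $\Omega$, and (5) remains valid. The gain is at least $(C_1-C)AL$. By Lemma A.2, these states have mass at most

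$$CN^{18+A+8-(C_1-C)A}+\mathrm{err}.$$

*The multiplier.* If $\lambda<-C_1\rho$, multiply $u$ by $1-\rho$, rounded to the grid. The same expansion gives a gain of at least $(C_1M^2/4-C)L$.

Choosing $C_1$ large in terms of $D$, and then $A$ large, proves the lemma. □

### A.9. Proof of Lemma A.4

Constants here may depend on $C_1$.

*Part (a).* Write $E_1$ for expectation given $t=1$, and $\bar\pi=E\pi(\eta)\in[c,1-c]$. Since $|w-\pi(\eta)|\le|\Lambda|$,

$$\begin{aligned}P\partial_{\alpha_1}\ell_\theta&=\bar t\sigma^{-2}E_1[\pi(\eta)(r-\alpha_1)]+O(|\Delta|),\\ P\partial_{\alpha_2}\ell_\theta&=\bar t\sigma^{-2}E_1[\{1-\pi(\eta)\}(r-\alpha_2)]+O(|\Delta|).\end{aligned}$$

Independence of $z$ and $x$ gives $|E_1[\pi(\eta)r]|\le3M\bar\pi+o(1)$, and likewise for $1-\pi(\eta)$. If $|\alpha_l|>4M$, Lemma A.1(ii) shows that the derivative of $l_n$ toward $\alpha_l=0$ is at least $cn$. This contradicts (S4).

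So $|\alpha_l|\le4M$, and (S4) with Lemma A.1(ii) gives $|P\partial_{\alpha_l}\ell_\theta|\le CA^{-1/4}$. Multiply the first identity by $1-\bar\pi$ and subtract $\bar\pi$ times the second. The result is $\bar t\sigma^{-2}\operatorname{Cov}(\pi(\eta),U)+O(|\Delta|)+o(1)$, which proves (a).

*Part (b).* By Lemma 3.1, in each block

$$g=\Sigma b+\chi,\qquad b=B+\kappa u.$$

For $\beta$, we have $B=H\beta^*$ and $\kappa=-H-\lambda$. For $\gamma$, we have $B=\operatorname{sgn}(\Delta)B_0$ and $\kappa=\operatorname{sgn}(\Delta)\kappa_0-\lambda$. In both cases $|\kappa|\le C$ and $b$ is supported in $J\cup S$. The error $\chi$ is a combination, with bounded coefficients, of the two vectors $\mathbb G(\psi_\theta X)$ and, for $\gamma$, of $\Sigma_x\zeta$.

*Step 1: $\kappa$ is bounded away from zero.* We have $\|b\|_\Sigma^2=b^Tg-b^T\chi$. By (S2), Lemma A.1(ii) and (1),

$$\|b\|_\Sigma\le C\rho\sqrt{|J|+Ak}+C\sqrt{(|I|+k)L/n}.\tag{6}$$

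By (S1), $\rho^2|J|\le C/A$ in both blocks, and so $|I|L/n\le C/A$. By Condition 1, $Ak\rho^2=o(1)$. Hence

$$\|b\|_\Sigma\le C/\sqrt A.\tag{7}$$

For $\gamma$, we have $\|B\|_\Sigma\ge c\|\iota\|_2\ge c$ and $\|u\|_\Sigma\le2M$, so (7) forces $|\kappa|\ge c$. For $\beta$, (S4), Lemma A.1(ii) and Lemma 3.1 give $H\ge c$. Then (S3) gives $|\kappa|\ge c$.

*Step 2: the signals exceed the thresholds.* We claim that

$$|B_j|\ge cA\rho\qquad(j\in S).\tag{8}$$

This is immediate from Condition 4 for $\beta$. It is also immediate for $\gamma$ when the effect is not aligned, since $\rho\le(L/n)^{1/4}$. In the aligned case it suffices to show that $|\Delta|\ge c$.

Let $x'$ be an independent copy of $x$. The Gaussian covariance identity gives $\operatorname{Cov}(\pi(\eta),U)=\gamma^T\Sigma B'$, where

$$B'=\int W'd\nu,\qquad W'(x)=\int_0^1E_{x'}\,\pi'\big(\gamma_0+\gamma^T(sx+\sqrt{1-s^2}\,x')\big)\,ds\ge ce^{-|\gamma^Tx|}.$$

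Thus $\varsigma_jB'_j\ge c\iota_j$. Integration by parts gives $B'=E[U(W'\Sigma^{-1}x-\nabla W')]$, so $\|B'\|_\Sigma\le C$.

Under either form of alignment, $B_0^T\Sigma B'\ge B_0^TB'/K\ge c$. Since $\kappa\gamma=b-B$, (7) yields $|\operatorname{Cov}(\pi(\eta),U)|\ge c$. By part (a), $|\Delta|\ge c$ for large $A$. This proves (8).

*Step 3: $\theta$ is close to an anchor.* For $j\in J\setminus S$, (S1) gives

$$|b_j|=|\kappa u_j|\ge c\sqrt A\rho.\tag{9}$$

With (6), this implies $A|J\setminus S|\le C(|I|+Ak)$. Summing over the two blocks gives $|I|\le Ck$ for large $A$. Then (6) gives $\|b\|_\Sigma\le C\sqrt{Ak}\,\rho$.

Let $\theta^\circ$ have the scalars of $\theta$ and slopes $u^\circ=-B/\kappa$. Then $\|u-u^\circ\|_\Sigma\le C\sqrt{Ak}\,\rho$. Hence $\theta^\circ$ is a $C_0$-anchor and $|I|\le C_0k$, for a constant $C_0$ that does not depend on $A$.

Both score factors have bounded derivative in $r$. Their derivatives in $\eta$ satisfy $|\partial_\eta\psi^\beta_\theta|\le C|\Delta|$ and $|\partial_\eta\psi^\gamma_\theta|\le C(1+|r|)$. The two values of $\rho$ are related by $\rho_\beta=|\Delta|^{1/2}\rho_\gamma$. Therefore, in each block and with that block's $\rho$,

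$$\|\psi_\theta-\psi_{\theta^\circ}\|_{L^4(P)}\le C\sqrt{Ak}\,\rho .$$

Since $k\sqrt{AL/n}=o(1)$, Lemma A.1(iii) and (1) give

$$\max_j|d_j^T\chi|\le C\rho.\tag{10}$$

*Step 4: the support is exact.* Put $\tilde b=b+\Sigma_{SS}^{-1}\chi_S$, padded with zeros, and write $g=\Sigma\tilde b+\chi'$. For $j\in S$, we have $\tilde b_j-b_j=d_j^T\chi$ and $\chi'_j=0$. For $j\notin S$, we have $\tilde b_j=b_j$ and $\chi'_j=d_j^T\chi$.

Let $J_0=J\cap S$ and $J_1=J\triangle S$, and suppose that $J_1$ is nonempty. Let $\bar\Sigma$ be the conditional covariance of $X_{J_1}$ given $X_{J_0}$. Its eigenvalues are at least $1/K$. As $\tilde b$ is supported in $J_0\cup J_1$,

$$(\bar\Sigma\tilde b_{J_1})_j=d(j,J_0)^Tg-\chi'_j\qquad(j\in J_1).$$

We bound the right side by (S2) and (10).

- If $j\in J\setminus S$, it is at most $C\rho$ in absolute value, while $|\tilde b_j|\ge c\sqrt A\rho$ by (9).
- If $j\in S\setminus J$, it is at most $C\sqrt A\rho$ in absolute value, while $|\tilde b_j|\ge cA\rho$ by (8) and (10).

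In both cases $\tilde b_j\ne0$ and $|(\bar\Sigma\tilde b_{J_1})_j|\le CA^{-1/2}|\tilde b_j|$. Consequently,

$$K^{-1}\|\tilde b_{J_1}\|_2^2\le\tilde b_{J_1}^T\bar\Sigma\tilde b_{J_1}\le CA^{-1/2}\|\tilde b_{J_1}\|_2^2,$$

which is impossible for large $A$. So $J=S$ in both blocks. □
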